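# A Short Proof of Eventual Optimality in Online Learning with Unbounded Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with expert advice when feedback may take arbitrarily long to arrive. Garrabrant, Soares, and Taylor proved that their algorithm EvOp converges to Bayes-optimal behavior on every subsequence on which one of its countably many experts is Bayes-optimal. We give a short, self-contained proof of this theorem, for the same algorithm and under the same hypotheses. The only probabilistic step is to show that one nonnegative series has finite expectation. This yields a single inequality, which both keeps the score of the optimal expert bounded and eliminates its rivals. A bound on the time to convergence follows from the same calculation.

## 1 Introduction

We consider a learner that has to keep making predictions while its earlier ones are still unchecked. Suppose, for example, that it forecasts the results of longer and longer simulations. By the time one simulation finishes, the learner may have been asked about thousands of others. It can consult a list of experts, each of which is free to stay silent. If some expert gives the best possible forecast whenever it speaks, can the learner eventually match it, however quickly the delays grow?

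Garrabrant, Soares, and Taylor [5] showed that it can. Their algorithm, EvOp, tests the experts against each other in pairs and copies the one whose worst score is lowest. Their analysis has three lemmas. One is a variant of Azuma's inequality. A second linearizes the loss, builds an auxiliary Markov chain, and sums tail bounds to show that an optimal expert has a bounded score. A third runs another tail argument, with different constants, to show that an expert that keeps disagreeing with an optimal one has a diverging score.

In this paper, one lemma does the work of all three. When two experts are compared, the excess loss of one is the negative of the excess loss of the other. A lower bound on the scores of the rivals, uniform over all rivals, is therefore also an upper bound on the score of the optimal expert. We obtain such a bound by exponentiating the scores, adding them up with suitable weights, and taking the expectation. The argument needs no gradients, tail bounds, or martingale limit theorems, and it relies on none of the results cited below.

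Section 2 recalls the model and states the theorem. Section 3 explains what a proof has to contend with. Section 4 describes EvOp, proves the theorem, and derives a convergence bound. We conclude in Section 5.

### 1.1 Related Work

The model, the algorithm, and the theorem are due to Garrabrant, Soares, and Taylor [5], and theirs is the only earlier proof we know. We keep three ideas from it. The first is that predictions at distance $d$ produce a drift of order $d^2$ against fluctuations of order $d$. The second is the use of exponential moments, which underlie their Azuma-type inequality. The third is that a bound on the optimal score leaves EvOp only finitely many candidates.

The techniques in our lemma are standard in statistical learning. Bounding the second moment of an excess loss by its mean is the Bernstein condition of Bartlett and Mendelson [2]. Van Erven et al. [3] relate that condition to exponential moment bounds, and Koolen, Grünwald, and van Erven [7] chain such bounds over time and mix them over experts. Summing over a countable class with weights given by complexity penalties is familiar from Barron and Cover [1]. Our contribution is to reduce the whole analysis of EvOp to one estimate of this kind.

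Work on delayed feedback has mostly sought regret bounds in terms of the delays [6, 9, 10, 11]; subsampling to cope with delay already appears in Weinberger and Ordentlich [11]. In the present model, vanishing average regret is impossible in general [5, Section 3]. Other forecasting methods have related asymptotic guarantees. Logical inductors are unbiased on subsequences with timely feedback [4, Theorem 4.3.8], and Kosoy [8] constructs a forecaster that converges to every correct incomplete model in a countable class.

## 2 The Unbounded Delay Model

We use the setting of [5]. Outcomes lie in a set $\mathcal X$, and predictions lie in a convex subset $\mathcal Y$ of a Euclidean space. The loss $\mathcal L:\mathcal X\times\mathcal Y\to\mathbb R$ is $\kappa$-Lipschitz and $\rho$-strongly convex in the prediction, where $\kappa,\rho>0$. Strong convexity means that, for $0\le\theta\le1$,

$$
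\mathcal L\big(x,(1-\theta)y+\theta y'\big)\le(1-\theta)\mathcal L(x,y)+\theta\mathcal L(x,y')-\frac\rho2\,\theta(1-\theta)\|y-y'\|^2 .
$$

The environment is an arbitrary joint distribution of outcomes $x_1,x_2,\dots$ and observations $o_1,o_2,\dots$. Each observation truthfully *reveals* finitely many outcomes, together with their indices. The *history* $o_{\prec n}$ consists of the first $n$ observations, and it reveals whatever any of them reveals. Some outcomes may never be revealed. As usual, all maps are measurable, and conditional expected losses are finite and computed from the conditional law given the history.

**Definition 1.** A **forecaster** is a partial function $f$ from histories to $\mathcal Y$, where $f(o_{\prec n})$ is its prediction of $x_n$. It is **defined on** a subsequence $s_1<s_2<\cdots$ if every $f(o_{\prec s_n})$ is defined.

The learner has a countable class $\mathcal F=\{f_1,f_2,\dots\}$ of forecasters, at least one of which is always defined. We abbreviate $f_i(o_{\prec n})$ to $y^i_n$.

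**Definition 2.** A forecaster $f_z$ is **Bayes-optimal** if, with probability 1, the following hold in every round $n$ in which it is defined:

1. $x_n$ is revealed by some observation.
2. $y^z_n$ minimizes $\mathbb E[\mathcal L(x_n,y)\mid o_{\prec n}]$ over $y\in\mathcal Y$.

The main theorem of [5] says that EvOp, which we describe in Section 4, is *eventually optimal*.

**Theorem 1.** *Let $f_z\in\mathcal F$ be Bayes-optimal. With probability 1, for every infinite subsequence $s$ on which $f_z$ is defined,*

$$
\lim_{n\to\infty}\big|\mathcal L\big(x_{s_n},\mathtt{EvOp}(o_{\prec s_n})\big)-\mathcal L\big(x_{s_n},f_z(o_{\prec s_n})\big)\big|=0 .
$$

## 3 Difficulties in the Analysis

Three features of the model shape the proof.

First, many outcomes may be copies of one hidden coin, so a lucky gambler can build a huge lead before any feedback arrives [5, Section 3]. EvOp deals with this by letting each comparison have only one unresolved prediction at a time.

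Second, the delay may depend on the outcome. If heads are reported promptly and tails slowly, then early reports favor a forecaster that bets on heads. We therefore advance through a comparison one prediction at a time, and always condition on the history at the moment the prediction was made.

Third, the optimal forecaster faces infinitely many rivals, at infinitely many levels of precision. A law of large numbers for each comparison would not bound its worst score. We need an exponential moment bound whose exponent $\eta$ is the same for all comparisons. This is available because the mean of an excess loss is at least of order $d^2$, while its square is at most of order $d^2$.

## 4 The EvOp Algorithm

For an integer $m\ge1$, say that $f_i$ and $f_j$ **$m$-disagree** in round $k$ if both are defined and $\|y^i_k-y^j_k\|>1/m$. Forecasters never $0$-disagree.

For each triple $(i,j,m)$, EvOp runs a series of **tests**. If no test is open at the start of round $k$, and $f_i$ and $f_j$ $m$-disagree in that round, then a test *opens*. It *closes* in the first later round whose history reveals $x_k$. Let $\mathtt{testseq}_n(i,j,m)$ be the set of opening rounds of the tests that have closed by the end of round $n$.

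Fix a parameter $0\le\varepsilon<1$. (In [5] it is positive; we also allow zero.) The scores are

$$
\mathtt{relscore}_n(i,j,m)=\sum_{k\in\mathtt{testseq}_n(i,j,m)}\Big(\mathcal L(x_k,y^i_k)-\mathcal L(x_k,y^j_k)-\frac{\rho\varepsilon}{2m^2}\Big),
$$

$$
\mathtt{maxscore}_n(i)=\sup_{j\ge1,\ m\ge0}\big(i-j-m+\mathtt{relscore}_n(i,j,m)\big).
$$

In round $n$, EvOp copies a forecaster with the least $\mathtt{maxscore}_n$ among those defined in that round, breaking ties in any way. The sum is empty when $m=0$, so the pair $(j,m)=(1,0)$ gives

$$
\mathtt{maxscore}_n(i)\ge i-1. \tag{1}
$$

In particular, the least score is attained.

We will use only three properties of the tests.

- **(a)** The triples $(i,j,m)$ and $(j,i,m)$ have the same tests.
- **(b)** The history $o_{\prec k}$ determines which tests open in rounds up to $k$. If a test opens in round $k$, then $o_{\prec k}$ reveals the outcomes of all earlier tests in that series.
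- **(c)** If $f_i$ and $f_j$ $m$-disagree infinitely often, and every outcome that $f_j$ predicts is revealed, then $|\mathtt{testseq}_n(i,j,m)|\to\infty$. Indeed, every test closes, and the next disagreement opens another.

*Remark on the pseudocode.* This is Algorithm 1 of [5], read as the text and proofs there require. The recorded index is the round of the prediction, and a new disagreement does not overwrite an open test. (The printed listing omits the latter guard. Without it, a constant delay of two rounds could stop every test from closing.) The listing also looks for $x_k$ in the newest observation rather than in the whole history, and the proof in [5] takes it that such an observation arrives after round $k$. Under that convention (a)–(c) still hold, so our proof covers either closing rule.

### 4.1 Proof of Theorem 1

Fix a Bayes-optimal $f_z$, and put

$$
t_n(j,m)=|\mathtt{testseq}_n(j,z,m)|,\qquad c=\frac{(1-\varepsilon)\rho}{8},\qquad \eta=\frac{c}{2\kappa^2}.
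$$

Informally, our lemma says that every rival loses ground to $f_z$ at a steady rate per test, apart from a head start of $j+m+B$. The same $B$ works for all rivals.

**Lemma 1.** *There is an almost surely finite random variable $B\ge0$ such that, for all $n,j,m\ge1$,*

$$
\mathtt{relscore}_n(j,z,m)\ \ge\ \frac{c\,t_n(j,m)}{m^2}-j-m-B. \tag{2}
$$

*Proof.* Fix $j,m\ge1$, and condition on a history $o_{\prec k}$ at which a test for $(j,z,m)$ opens. Write

$$
d=\|y^j_k-y^z_k\|>\frac1m,\qquad Z_k=\mathcal L(x_k,y^j_k)-\mathcal L(x_k,y^z_k)-\frac{\rho\varepsilon}{2m^2}.
$$

The function $\ell(y)=\mathbb E[\mathcal L(x_k,y)\mid o_{\prec k}]$ is $\kappa$-Lipschitz, $\rho$-strongly convex, and minimized at $y^z_k$. Hence, for $0<\theta<1$,

$$
0\le\frac{\ell\big((1-\theta)y^z_k+\theta y^j_k\big)-\ell(y^z_k)}{\theta}\le \ell(y^j_k)-\ell(y^z_k)-\frac\rho2(1-\theta)d^2 .
$$

Letting $\theta\to0$ gives $\rho d^2/2\le\ell(y^j_k)-\ell(y^z_k)\le\kappa d$. So $d\le2\kappa/\rho$, and the constant subtracted in $Z_k$ is at most $\varepsilon\rho d^2/2\le\kappa d$. It follows that

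$$
\mathbb E[Z_k\mid o_{\prec k}]\ge4cd^2,\qquad |Z_k|\le2\kappa d,\qquad |\eta Z_k|\le 2c/\rho\le1 .
$$

Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$
\mathbb E\big[e^{-\eta Z_k}\mid o_{\prec k}\big]\le1-4\eta cd^2+4\eta^2\kappa^2d^2=1-2\eta cd^2\le e^{-2\eta c/m^2}. \tag{3}
$$

Let $V_t=V_t^{j,m}$ be the product of the factors $e^{-\eta Z_k}$ over the first $t$ tests, with $V_0=1$, and with $V_t=0$ if fewer than $t$ tests ever open. Given $t$, let $A_k$ be the event that test number $t+1$ opens in round $k$. These events are disjoint, and $\mathbf 1_{A_k}V_t$ is determined by $o_{\prec k}$, by (b). So (3) gives

$$
\mathbb E[V_{t+1}]=\sum_k\mathbb E\big[\mathbf 1_{A_k}V_t\,e^{-\eta Z_k}\big]\le e^{-2\eta c/m^2}\,\mathbb E[V_t],
$$

and thus $\mathbb E[V_t]\le e^{-2\eta ct/m^2}$. Now add up all the comparisons at all their stages:

$$
W=\sum_{j,m\ge1}\ \sum_{t\ge0}e^{\eta(ct/m^2-j-m)}\,V^{j,m}_t .
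$$

The terms are nonnegative, and $\sum_{t\ge0}e^{-at}\le1+1/a$ for $a>0$, so

$$
\mathbb E[W]\ \le\ C:=\sum_{j,m\ge1}e^{-\eta(j+m)}\Big(1+\frac{m^2}{\eta c}\Big)<\infty. \tag{4}
$$

Therefore $B=\eta^{-1}\ln(1+W)$ is almost surely finite, and each term of $W$ is at most $e^{\eta B}$. For $t=t_n(j,m)$ we have $V^{j,m}_t=\exp(-\eta\,\mathtt{relscore}_n(j,z,m))$. Taking the logarithm of that term gives (2). ∎

The rest of the argument is deterministic.

*Proof of Theorem 1.* Work on the probability-one event that $B$ is finite and every outcome predicted by $f_z$ is revealed. By (a), $\varepsilon\ge0$, and (2),

$$
\mathtt{relscore}_n(z,j,m)\le-\mathtt{relscore}_n(j,z,m)\le j+m+B .
$$

This also holds when $m=0$. Hence $\mathtt{maxscore}_n(z)\le z+B$ for all $n$.

Suppose that $f_z$ is defined in round $n$ and that EvOp copies $f_j$. Then $\mathtt{maxscore}_n(j)\le z+B$. On the other hand, (2) shows that for every $m\ge1$,

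$$
\mathtt{maxscore}_n(j)\ge j-z-m+\mathtt{relscore}_n(j,z,m)\ge\frac{c\,t_n(j,m)}{m^2}-z-2m-B .
$$

Together with (1), this gives

$$
j\le z+B+1\qquad\text{and}\qquad t_n(j,m)\le\frac{2m^2}{c}(z+m+B). \tag{5}
$$

Fix $m\ge1$, and suppose that EvOp $m$-disagrees with $f_z$ in infinitely many rounds. By the first bound in (5), it copies one and the same $f_j$ in infinitely many of them. Then $t_n(j,m)\to\infty$ by (c), which contradicts the second bound.

Since $m$ was arbitrary, $\|\mathtt{EvOp}(o_{\prec s_n})-f_z(o_{\prec s_n})\|\to0$ along every infinite subsequence $s$ on which $f_z$ is defined. The difference in losses is at most $\kappa$ times this distance. ∎

### 4.2 Bounds

The proof of Theorem 1 is now complete. Because (5) is explicit, it also gives a convergence bound of the kind found in [5, Section 4.2], without assuming that $\mathcal F$ is finite.

**Theorem 2.** *Let $f_z$ be Bayes-optimal, let $m\ge1$, and let $g,h:\mathbb N\to\mathbb N$ be increasing functions with $g(n),h(n)>n$. Suppose that almost surely, for every $n$, the history $o_{\prec g(n)}$ reveals $x_n$, and each $f_j\ne f_z$ $m$-disagrees with $f_z$ in some round in $(n,h(n)]$. Given $0<p<1$, choose an integer*

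$$
T>\frac{2m^2}{c}\Big(z+m+\frac1\eta\ln\frac{1+C}{p}\Big).
$$

*Then, with probability at least $1-p$, EvOp makes the same prediction as $f_z$ in every round $n\ge(g\circ h)^T(1)$ in which $f_z$ is defined.*

*Proof.* By (4) and Markov's inequality, $B\le\eta^{-1}\ln((1+C)/p)$ with probability at least $1-p$. Work on this event, and let $f_j\ne f_z$. At the end of any round $N$, either a test for $(j,z,m)$ is open, or one opens by round $h(N)$. In both cases a test closes in $(N,g(h(N))]$. Hence $t_n(j,m)\ge T$ for $n\ge(g\circ h)^T(1)$. By (5), EvOp does not copy $f_j$ in such a round if $f_z$ is defined. ∎

## 5 Conclusions

The eventual optimality of EvOp follows from the finite expectation (4). The resulting inequality (2) is used once to bound the score of the optimal forecaster, and once to bound the number of tests that a rival can survive. The proof also shows that the offset $\rho\varepsilon/2m^2$, which makes a union bound summable in [5], can be dropped from the algorithm by setting $\varepsilon=0$.

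The shorter analysis does not make EvOp any faster, since the rounds in which it completes tests may still be very far apart. It also still relies on Bayes-optimality to obtain (3), so it does not address the question, raised in [5], of matching the best available forecaster when none is optimal.
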